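# A Gradient-Rate Theorem for Deterministic Online Control of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constant factors, how many gradient evaluations per time step a deterministic online controller needs when it may query earlier costs again. A stabilizable linear system faces unknown smooth, strongly convex costs with condition number $\kappa>1$. Its regret must be at most a constant times the squared deviation of the minimizers from a known model whose orbits are system trajectories. The model is either linear, or continuously differentiable with the minimizers in a bounded invariant open set. We show that the critical number of evaluations is of the order of the fastest rate at which the model expands volumes of dimension at most $\nu$, where $\sqrt\kappa-1\le\nu\le\sqrt\kappa$. For a linear model, this is the sum of the logarithms of its $\nu$ largest unstable eigenvalue moduli. The lower bound holds even if future costs may be queried. The same rate governs finite-gain stabilization when the state is available only as the minimizer of such a cost.

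## 1. Introduction

In online convex optimization (OCO), an algorithm commits to an action before it learns the current cost (Zinkevich, 2003). For smooth, strongly convex costs, gradient methods bound the dynamic regret by the path length of the minimizers (Mokhtari et al., 2016) or by its squared version (Zhang et al., 2017). Their small workload per step makes them attractive for control.

Nonhoff and Müller (2020) obtained a squared path length bound for controllable linear systems, using one gradient per step. They assume that the minimizers are steady states and that $\|A\|<\frac{\kappa+1}{2(\kappa-1)}$, where $A$ is the system matrix and $\kappa$ is the condition number of the state cost. Their explanation is that optimization has to outpace the instability of the system. A similar condition appears in their work on constraints (Nonhoff and Müller, 2021). They also ask about more general minimizers, better methods than gradient descent, and predictions, which Li et al. (2019) use to reduce regret. These questions lead to a basic one: *how much optimization per time step does a given instability require?*

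Existing results on moving minimizers do not answer it. Hall and Willett (2015) measure variation relative to a dynamical model, as we do, but require the model to be non-expansive. Madden et al. (2021) treat bounded drift. Van Scoy and Bianchin (2025) bound the convergence rate of minimal-order linear algorithms for quadratic costs whose modes lie on the unit circle.

For communication, the analogous question is settled by the data-rate theorem. The critical bit rate is the sum of the logarithms of all unstable eigenvalue moduli (Nair and Evans, 2004; Tatikonda and Mitter, 2004). Restoration entropy plays this role for nonlinear observation (Matveev and Pogromsky, 2019). An exact gradient is not a finite message, so these results do not apply directly.

In this work, we prove a rate theorem for gradients. It covers deterministic algorithms that may query past costs, for linear models and for $C^1$ models on bounded invariant open sets. Up to universal factors, the critical rate is the data-rate expression *truncated after about $\sqrt\kappa$ terms*.

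The upper bound combines cutting planes for the fast directions with acceleration for the rest. The main work is the lower bound. For a single function, Nemirovski and Yudin (1983, Ch. 7) give a fixed-dimension bound with a logarithmic loss, and Drori and Taylor (2022) give exact bounds when the dimension grows with the number of queries. The preprint arXiv:2612.37288 treats single-function complexity in all dimensions. Here, an algorithm can pool information from many costs, while the dynamics shear the set of possible minimizers between them. We construct a resisting oracle that tolerates arbitrary shears and loses only a constant fraction of volume per query.

Section 2 gives the setting and the algorithm, and Section 3 states the results. Section 4 contains examples and Section 5 concludes. The main proofs are in the appendices.

*Notation:* Norms are Euclidean, $\mathbb B$ is the closed unit ball, logarithms are natural, and $\log_+=\max\{\log,0\}$. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\dots$, continued by zeros. The letter $C$ denotes constants that may depend on the problem data and the algorithm's parameters, but not on the horizon, the initial condition or the costs. *Universal* constants depend on nothing.

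## 2. Setting and Algorithm

### 2.1 Problem setup

Consider the system
$$x_t=Ax_{t-1}+Bu_t,\qquad z_t=(x_t,u_t)\in\mathbb R^{\bar n},\quad \bar n=n+m,\tag{1}$$
with known $z_0$. The cost $L_t(z_t)$ is incurred after $u_t$ is chosen. The regret is
$$\mathcal R_T=\sum_{t=1}^T\big(L_t(z_t)-L_t(z_t^*)\big),$$
where $z^*$ is the trajectory of (1) from $x_0$ with the least total cost.

**Assumption 1.** The pair $(A,B)$ is stabilizable. Each $L_t$ belongs to the class $\mathcal F$ of $\alpha$-strongly convex, $l$-smooth functions, where $\alpha$ and $l$ are known and $\kappa=l/\alpha>1$.

Let $\zeta_t=(\theta_t,\eta_t)$ be the minimizer of $L_t$, and put $\zeta_0=z_0$. A known map $\pi:\mathbb R^{\bar n}\to\mathbb R^m$ defines the model
$$\Phi(x,u)=\big(Ax+B\pi(x,u),\ \pi(x,u)\big),$$
whose orbits are trajectories of (1).

**Assumption 2.** All $\zeta_t$, $t\ge0$, lie in a known set $\mathcal Z$, and one of the following holds:

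- (a) $\pi$ is linear and $\mathcal Z=\mathbb R^{\bar n}$;
- (b) $\pi$ is continuously differentiable, and $\mathcal Z$ is nonempty, open and bounded, with $\Phi(\mathcal Z)\subset\mathcal Z$.

The minimizers need not follow the model. Their deviation from it is
$$V_T=\sum_{t=1}^T\|w_t\|^2,\qquad w_t=\zeta_t-\Phi(\zeta_{t-1}).$$

**Remark 3.** If $\pi(x,u)=u$ and the minimizers are steady states, then $w_t=\zeta_t-\zeta_{t-1}$ for $t\ge2$. Up to its first term, $V_T$ is then the squared path length of Nonhoff and Müller (2020).

A *query* $(s,z)$ returns $L_s(z)$ and $\nabla L_s(z)$. An algorithm has *rate* $R$ if, at each time $t$ and before choosing $u_t$, it makes at most $\lceil Rt\rceil-\lceil R(t-1)\rceil$ queries, all with $s<t$. We call $R$ *achievable* if some deterministic algorithm of rate $R$ and some $\Lambda$ satisfy
$$\mathcal R_T\le\Lambda V_T\tag{2}$$
for all $T$, all $z_0\in\mathcal Z$ and all admissible costs. The *critical rate* $R^*$ is the infimum of the achievable rates.

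To describe $R^*$, define
$$\nu=\frac{-1}{\log(1-\kappa^{-1/2})}\in[\sqrt\kappa-1,\sqrt\kappa],$$
$$\omega_s(M)=\sum_{i\le\lfloor s\rfloor}\log_+\sigma_i(M)+(s-\lfloor s\rfloor)\log_+\sigma_{\lfloor s\rfloor+1}(M).$$
The function $s\mapsto\omega_s(M)$ is concave and nondecreasing, and it vanishes at $0$. It is the largest logarithmic volume expansion of $M$ over dimensions at most $s$, with fractional dimensions interpolated linearly. Products of leading singular values are submultiplicative, so $\omega_s(MM')\le\omega_s(M)+\omega_s(M')$. Hence
$$\Omega_N=\sup_{z\in\mathcal Z}\omega_\nu\big(D\Phi^N(z)\big)$$
is subadditive in $N$, and we can set
$$h_\nu=\lim_{N\to\infty}\Omega_N/N=\inf_N\Omega_N/N.\tag{3}$$

In case (a), $\sigma_i(\Phi^N)^{1/N}$ tends to the $i$-th largest eigenvalue modulus (Yamamoto, 1967). Thus $h_\nu$ is given by the formula for $\omega_\nu$ with eigenvalue moduli in place of singular values. For $\pi(x,u)=u$ or $\pi=0$, only the eigenvalues of $A$ contribute, and we write $h_\nu(A)$.

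### 2.2 Cutting planes and acceleration on past costs

We use two classical methods. The center of gravity method (Levin, 1965; Newman, 1965) queries the centroid $z$ of a polytope and keeps the part where $\langle\nabla L(z),\cdot-z\rangle\le0$. Every half-space containing the centroid of a convex body holds at least a fraction $1/e$ of its volume (Grünbaum, 1960). Each cut therefore lowers the logarithm of the volume by at least $1/\bar c$, where
$$\bar c=1/\log\tfrac e{e-1}<2.19.$$
The triple momentum method (Van Scoy et al., 2018) uses $k$ queries to multiply the distance to the minimizer by at most $C(\kappa)e^{-k/\nu}$.

The routine $\mathrm{Solve}(L,\hat y,M,\varepsilon)$ combines them. Let $e_i$ be the left singular vectors of $M$, and put $\rho_i=3\varepsilon\max\{\sigma_i(M),1\}$ and $k=\min\{\lfloor\nu\rfloor,\bar n\}$. Let $C'$ be a large integer depending only on $\bar n$ and $\kappa$.

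1. Run $\lceil\bar c\sum_{i\le k}\log(\rho_i/\rho_{k+1})\rceil+C'$ center of gravity steps on the box $\{\hat y+\sum_{i\le k}s_ie_i:|s_i|\le2\rho_i\}$. Stop early if a gradient is orthogonal to the box.
2. From the queried point of least cost, or from $\hat y$ if $k=0$, run $\lceil\nu\log_+\sigma_{k+1}(M)\rceil+C'$ triple momentum steps.
3. Return the result or $\hat y$, whichever has the smaller gradient.

For $\varepsilon=0$, the routine queries and returns $\hat y$. Block $j\ge0$ consists of the times $jN+1,\dots,(j+1)N$.

> **Algorithm 1.** Given $N$, $\bar\varepsilon\in(0,\infty]$ and $K$ with $A+BK$ Schur stable, set $y_0=z_0$ and $\varepsilon_0=0$.
>
> Job $j\ge1$ is released at the start of block $j$. Released jobs are served in order, using all available queries. Job $j$ has three parts.
>
> *Prediction:* $\hat y=\Phi^N(y_{j-1})$ and $M=D\Phi^N(y_{j-1})$.
>
> *Correction:* $y_j=\mathrm{Solve}(L_{jN},\hat y,M,\varepsilon_{j-1})$.
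>
> *Repair:* While $\|\nabla L_{jN}(y_j)\|>\alpha\bar\varepsilon$, replace $y_j$ by $y_j-\nabla L_{jN}(y_j)/l$. Then set $\varepsilon_j=\|\nabla L_{jN}(y_j)\|/\alpha$.
>
> *Output at time $t$ in block $j$:* Let $i=\max\{j-1,0\}$. If $i=0$ or job $i$ was finished within block $i$, set $\hat\zeta_{t-1}=\Phi^{t-1-iN}(y_i)$. Otherwise set $\hat\zeta_{t-1}=z_0$. With $\hat\theta_{t-1}$ the state part of $\hat\zeta_{t-1}$, apply
> $$u_t=\pi(\hat\zeta_{t-1})+K(x_{t-1}-\hat\theta_{t-1}).\tag{4}$$

The algorithm ignores most costs and works on one for a long time, which makes acceleration possible. The radius $\varepsilon_j$ resembles the zoom variable of Brockett and Liberzon (2000), but here a single gradient certifies it.

## 3. Theoretical Analysis

**Theorem 4.** *There is a universal constant $\underline c>0$ such that, under Assumptions 1 and 2,*
$$\underline c\,h_\nu\le R^*\le\bar c\,h_\nu .$$
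*More precisely:*

*(i) If $R>\bar c\,h_\nu$, then Algorithm 1, run at rate $R$ with suitable $N$ and $\bar\varepsilon$, satisfies (2).*

*(ii) If $0\le R<\underline c\,h_\nu$, there is $\gamma>0$ such that, for every large $T$, there are $z_0\in\mathcal Z$ and $\delta_0>0$ with the following property. Let $0<\delta<\delta_0$. Let a deterministic algorithm make at most $RT+1$ queries in total, to any of $L_1,\dots,L_T$ and at any time. Then some admissible costs give*
$$V_T\le\delta^2,\qquad\mathcal R_T\ge e^{\gamma T}\delta^2 .$$
*In case (a), $z_0$ is arbitrary and $\delta_0=\infty$.*

Part (i) is proved in Appendix A and part (ii) in Appendix C. Since (ii) allows queries to future costs, predictions can lower the critical rate by at most a universal factor.

Appendix A also shows that, for every algorithm, the tracking error $\mathcal E_T=\sum_{t\le T}\|z_t-\zeta_t\|^2$ satisfies
$$\tfrac\alpha2\mathcal E_T-CV_T\le\mathcal R_T\le\tfrac l2\mathcal E_T.\tag{5}$$
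The critical rate is therefore the same for $\mathcal E_T$ as for $\mathcal R_T$.

The lower bound rests on the next result, which is proved in Appendix B. Put $\Gamma=2\cdot10^9$.

**Theorem 5.** *There is a universal constant $C_*$ with the following property. Suppose that $\kappa\ge1+\Gamma d^2$, or that $d=1$ and $\kappa>1$. Let $M_1,\dots,M_T$ be invertible $d\times d$ matrices, and let $\mathcal K_0\subset\mathbb R^d$ be a convex body. Any $Q$ adaptive queries can be answered so that there is a convex body $\mathcal K\subset\mathcal K_0$ with*
$$\operatorname{vol}\mathcal K\ge e^{-(C_*+1/\nu)Q}\operatorname{vol}\mathcal K_0 ,$$
*such that, for every $\vartheta\in\mathcal K$, some $f_1,\dots,f_T\in\mathcal F$ with minimizers $M_1\vartheta,\dots,M_T\vartheta$ agree with all the answers.*

For large $\kappa$ and dimensions up to a small multiple of $\sqrt\kappa$, an exact gradient is thus worth only a bounded number of bits, whatever the matrices $M_s$ are.

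**Remark 6.** Theorem 4 counts queries. It does not count arithmetic or storage, and $\Lambda$ can be large. The constant $\underline c$ from our proof is very small. The hard minimizers in (ii) need not be steady states, so (ii) does not restrict algorithms designed only for steady-state minimizers and a measured state.

If the state is not measured, the same rate is needed just to stabilize the origin. This is the situation of a controller whose state estimate is defined by an optimization problem.

**Corollary 7.** *Let $x_t=Ax_{t-1}+Bu_t+w_t$, with $x_0=0$, $(A,B)$ stabilizable and $w_t$ unknown. Suppose that a deterministic controller observes $x_t$ only by querying an arbitrary function $\phi_t\in\mathcal F$ whose minimizer is $x_t$. A finite $\ell_2$-gain from $w$ to $(x,u)$ is attainable at every rate $R>\bar c\,h_\nu(A)$, and at no rate $R<\underline c\,h_\nu(A)$.*

*Proof.* Let $\bar x_t$ be the known response to the inputs alone. Apply Theorem 4 to the system with state $\bar x_t$, with $\pi=0$, $z_0=0$ and
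$$L_t(x,u)=\phi_t(\bar x_t-x)+\tfrac\alpha2\|u\|^2 .$$
Then $\zeta_t=(\bar x_t-x_t,0)$, $V_T=\sum\|w_t\|^2$ and $\mathcal E_T=\sum\|(x_t,u_t)\|^2$. Part (i) holds for every realized cost sequence, so (5) gives the first claim.

For $\pi=0$, the subspaces $M_sU$ in Appendix C lie in $\mathbb R^n\times\{0\}$. The hard costs there have the displayed form, so (ii) and (5) give the second claim. ∎

In case (a), part (ii) also excludes bounds of the form $\mathcal R_T\le C+\Lambda V_T$. In case (b), part (ii) uses small deviations and does not exclude such bounds by itself. On a transitive attractor, however, the failure can be repeated indefinitely.

**Corollary 8.** *Under Assumptions 1 and 2(b), suppose that $\Phi(\overline{\mathcal Z})\subset\mathcal Z$. Suppose also that $\mathcal A=\bigcap_t\Phi^t(\overline{\mathcal Z})$ contains an orbit whose tails are all dense in $\mathcal A$. Then, for every deterministic algorithm of rate $R<\underline c\,h_\nu$, every $z_0\in\mathcal Z$ and every $\Lambda$, some admissible cost sequence has $\sup_T(\mathcal R_T-\Lambda V_T)=\infty$.*

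The proof is in Appendix C.

## 4. Examples

*The system of Nonhoff and Müller (2020).* Their simulation matrix has characteristic polynomial $\lambda^3-3.605\lambda^2+1.176\lambda-0.1715$. Its only unstable eigenvalue is approximately $3.26$, so their norm condition forces $\kappa<1.37$. With $\pi(x,u)=u$, Theorem 4 shows that $2.6$ queries per step give (2) for every $\kappa$.

*One gradient per step.* For $\pi(x,u)=u$, rate one is achievable whenever the product of the unstable eigenvalue moduli of $A$ is below $e/(e-1)\approx1.58$. This holds for all $\kappa$ and $\|A\|$. If the spectral radius is at most one, every positive rate is achievable.

*Many unstable modes.* Let $A$ have eigenvalues $\exp(i^{-1/2})$ for $i=1,\dots,n$, with $n\ge\kappa\ge4$. The data rate has order $\sqrt n$. Offsetting the fastest mode by acceleration alone takes order $\sqrt\kappa$ queries per step. The critical rate for $\pi(x,u)=u$ has the smaller order $\kappa^{1/4}$.

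*Bounded chaotic minimizers.* The choice $A=0$, $B=I$, $\pi(x,u)=g(x)$ gives OCO with a dynamical model $g$. Let $g$ be a product of $k$ Smale solenoid maps, extended to a $C^1$ map of $\mathbb R^{3k}$. Let $\mathcal Z$ be the corresponding product of open solid tori. Each factor doubles one direction and contracts the other two, so $h_\nu=\min\{\nu,k\}\log2$. The attractor is mixing, and Corollary 8 applies.

## 5. Conclusion

For deterministic algorithms with access to past costs, and for the two classes of models considered here, the number of gradients needed per step is determined up to universal factors by the roughly $\sqrt\kappa$ fastest expanding directions. We have not determined the exact constant. It also remains open whether randomization changes the order of the rate, and how $\Lambda$ must grow as the rate approaches its critical value.

## Appendix A. Proof of Theorem 4(i)

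We begin with the feedback law (4). In case (b), suppose that the estimates $\hat\zeta_t$ lie in a fixed ball containing $\mathcal Z$, on which $\pi$ is Lipschitz. Put $\tilde x_t=x_t-\theta_t$ and $w_t=(w_t^x,w_t^u)$. Then
$$u_t=\pi(\zeta_{t-1})+K\tilde x_{t-1}+\xi_t,\qquad \|\xi_t\|\le C\|\hat\zeta_{t-1}-\zeta_{t-1}\|,$$
and therefore
$$\tilde x_t=(A+BK)\tilde x_{t-1}+B\xi_t-w^x_t,\qquad u_t-\eta_t=K\tilde x_{t-1}+\xi_t-w_t^u .$$
Since $\tilde x_0=0$ and $A+BK$ is Schur stable,
$$\mathcal E_T\le CV_T+C\sum_{t=1}^T\|\hat\zeta_{t-1}-\zeta_{t-1}\|^2.\tag{A.1}$$
Taking $\hat\zeta=\zeta$ produces a trajectory whose cost is at most $\sum_tL_t(\zeta_t)+CV_T$. No trajectory costs less than $\sum_tL_t(\zeta_t)$. Strong convexity and smoothness now give (5).

**Lemma 9.** *$\mathrm{Solve}(L,\hat y,M,\varepsilon)$ makes at most $\bar c\,\omega_\nu(M)+C_0$ queries, where $C_0$ depends only on $\bar n$ and $\kappa$. If the minimizer $\zeta$ of $L$ lies in $\hat y+\varepsilon M\mathbb B+2\varepsilon\mathbb B$, then the output $y$ satisfies $\|\nabla L(y)\|\le\alpha\varepsilon/2$.*

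*Proof.* The case $\varepsilon=0$ is trivial. Write $a_i=\log_+\sigma_i(M)$. Up to an additive constant, the number of queries is
$$\bar c\sum_{i\le k}(a_i-a_{k+1})+\nu a_{k+1}\le\bar c\,\omega_\nu(M).$$

Let $\zeta'$ be the projection of $\zeta$ onto the affine hull of the box. Then $\|\zeta-\zeta'\|\le\rho_{k+1}$, and $|\langle e_i,\zeta'-\hat y\rangle|\le\rho_i$ for $i\le k$. So the box contains the $k$-dimensional ball $D$ of radius $\rho_{k+1}$ about $\zeta'$.

For large $C'$, step 1 either finds the minimizer over the affine hull or reduces the volume below that of $D$. In the second case it discards a point of $D$, and that point costs more than the query that discarded it. In both cases, step 2 starts from a point $z$ with
$$L(z)\le\max_DL\le L(\zeta)+2l\rho_{k+1}^2 .$$
Hence $\|z-\zeta\|\le2\sqrt\kappa\rho_{k+1}$, which also holds if $k=0$. For large $C'$, step 2 ends within $\varepsilon/(2\kappa)$ of $\zeta$. The gradient there has norm at most $\alpha\varepsilon/2$. ∎

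*Parameters.* By (3), we can choose $N$ with $\bar c(\Omega_N+1)+C_0\le RN-2$. In case (a), let $\bar\varepsilon=\infty$. In case (b), uniform continuity gives $\bar\varepsilon\in(0,1]$ such that $\zeta\in\mathcal Z$ and $\|y-\zeta\|\le\bar\varepsilon$ imply
$$\omega_\nu(D\Phi^N(y))\le\Omega_N+1,\qquad\|\Phi^N(\zeta)-\Phi^N(y)-D\Phi^N(y)(\zeta-y)\|\le\|\zeta-y\|.\tag{A.2}$$
In case (a), (A.2) always holds. By strong convexity, $\|y_j-\zeta_{jN}\|\le\varepsilon_j\le\bar\varepsilon$. A job without repair steps therefore needs at most $RN-2$ queries.

*Estimation error.* Let $W_j=\|\zeta_{jN}-\Phi^N(\zeta_{(j-1)N})\|$. Telescoping gives $W_j\le C\sum_{s=(j-1)N+1}^{jN}\|w_s\|$.

If $W_j\le\varepsilon_{j-1}$, then (A.2) and Lemma 9 give $\varepsilon_j\le\varepsilon_{j-1}/2$, and no repair is needed. Otherwise, before the repair,
$$\|\nabla L_{jN}(y_j)\|\le l\|\hat y-\zeta_{jN}\|\le CW_j.\tag{A.3}$$
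Each repair step multiplies the gradient norm by at most $1-1/\kappa$. In all cases, $\varepsilon_j\le\varepsilon_{j-1}/2+CW_j$, and so
$$\sum_{j\le J}\varepsilon_j^2\le CV_{JN}.$$

*Late jobs.* Repairs occur only in case (b). By (A.3), a repair requires $W_j\ge\alpha\bar\varepsilon/C$, so at most $CV_{JN}$ of the first $J$ jobs need one. Since $W_j\le\operatorname{diam}\mathcal Z$, each repair takes at most a constant number $Q_0$ of queries.

Let $b_j$ be the number of queries that jobs $1,\dots,j$ still need at the end of block $j$, with $b_0=0$. Each block offers at least $RN-1$ queries. Hence
$$b_j\le\max\{0,\ b_{j-1}-1+Q_0\mathbf 1[\text{job }j\text{ needs a repair}]\}.$$
Summing the increments of $b_j$ shows that $b_j>0$ for at most $CV_{JN}$ indices $j\le J$.

*Regret.* If the output at time $t$ uses $y_i$, then $t-1-iN<2N$ and
$$\|\hat\zeta_{t-1}-\zeta_{t-1}\|\le C\Big(\varepsilon_i+\sum_{s=iN+1}^{t-1}\|w_s\|\Big).$$
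Otherwise $b_i>0$, we are in case (b), and the error is at most $\operatorname{diam}\mathcal Z$. This happens at no more than $CV_T$ times $t\le T$. In case (b), all estimates lie in a fixed ball, as (A.1) requires.

The sum in (A.1) is thus at most $CV_T$, and (5) yields (2). ∎

## Appendix B. Proof of Theorem 5

The construction follows the resisting oracle method of Nemirovski and Yudin (1983). It smooths a maximum of simple functions by infimal convolution, as in Guzmán and Nemirovski (2015). Its new ingredient is a dichotomy: either some cut is compatible with the earlier answers, or the candidate set can be localized at a price that earlier queries pay for.

Besides Grünbaum's theorem, we use two published facts.

- A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5).
- For a centered Gaussian measure $P$, a symmetric convex set $S$ and a symmetric slab $S'$, we have $P(S\cap S')\ge P(S)P(S')$ (Khatri, 1967; Šidák, 1967).

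Using the second fact to meet many slab constraints at once is familiar from discrepancy theory (Giannopoulos, 1997).

**Lemma 10.** *There is a universal $C_1\ge1$ with the following property. Let $r>0$, and let $X$ be a random vector in $\mathbb R^d$ with covariance $\Sigma$ and $\operatorname{tr}\Sigma\le r^2$. Let $E$ be a subspace, let $v_j$ be finitely many unit vectors, and let $r_j>0$. Put $\chi=\dim E+\sum_jr/r_j$. Suppose that no vector $a$ satisfies*
$$a\perp E,\quad\|a\|^2\le\Gamma dr^2,\quad|\langle a,v_j\rangle|\le r_j/2\ \ \forall j,\quad a^T\Sigma a\ge900r^4.\tag{B.1}$$
*Then:*

*(i) some closed ball of radius $r/64$ contains $X$ with probability at least $e^{-C_1(1+\chi)}$;*

*(ii) if $\operatorname{tr}\Sigma=r^2/256$, then $\chi\ge1/C_1$.*

*Proof.* By scaling, assume $r=1$. Put $\beta=10^6$ and $k=1+120\sqrt\beta\chi$. Let $G$ be a standard Gaussian vector in $E^\perp$, and let $a=30\sqrt\beta G$.

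The norm condition holds with probability at least $1/2$, by Markov's inequality. A standard normal variable $g$ satisfies $P(|g|\le t)\ge e^{-2/t}$ for all $t>0$. This follows from concavity in $t$ for $t\le2$, and from Chebyshev's inequality for $t\ge2$. By the Khatri–Šidák inequality, the first three conditions in (B.1) hold together with probability at least $\frac12e^{-(k-1)}\ge e^{-k}$.

On this event the fourth condition fails, that is, $\beta G^T\Sigma G<1$. Writing $\Sigma_{E^\perp}$ for the compression of $\Sigma$ to $E^\perp$, we obtain
$$e^{-k}\le e^{k/2}\,\mathbb E\,e^{-k\beta G^T\Sigma G/2}=e^{k/2}\det(I+k\beta\Sigma_{E^\perp})^{-1/2}.$$
Thus
$$\log\det(I+k\beta\Sigma_{E^\perp})\le3k.\tag{B.2}$$

For (ii), suppose that $120\sqrt\beta\chi<1$. Then $E=\{0\}$ and $k<2$, so (B.2) gives $1+\beta/256\le e^6$. This is false.

For (i), concavity of the logarithm, $\operatorname{tr}\Sigma\le1$ and $\dim E\le k$ give $\log\det(I+k\beta\Sigma_E)\le k\log(1+\beta)$. Let $s_i$ be the eigenvalues of $k\beta\Sigma$. By Fischer's determinant inequality,
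$$\sum_i\log(1+s_i)\le bk,\qquad b=3+\log(1+\beta)<17.$$
Write $Y=\sqrt{k\beta}(X-\mathbb EX)$ in an eigenbasis of $\Sigma$. Then
$$\mathbb E\sum_i\frac{Y_i^2}{1+s_i}=\sum_i\frac{s_i}{1+s_i}\le bk .$$
With probability at least $1/2$, therefore, $Y$ lies in the ellipsoid with semi-axes $\sqrt{2bk(1+s_i)}$.

Put $\rho=2\sqrt{bk}$. The semi-axes with $s_i\le1$ are at most $\rho$. The projection of the ellipsoid onto the remaining axes contains the centered ball of radius $\rho$. By the usual volume bound for separated sets, this projection is covered by at most
$$\prod_{s_i>1}3\sqrt{(1+s_i)/2}\le\prod_i(1+s_i)^2\le e^{2bk}$$
balls of radius $\rho$. The whole ellipsoid is covered by equally many balls of radius $\sqrt2\rho$, and one of them contains $Y$ with probability at least $\frac12e^{-2bk}$. In terms of $X$, its radius is $\sqrt{8b/\beta}<1/64$. ∎

### B.1 The oracle for $\kappa\ge1+\Gamma d^2$

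Put $\mu=\kappa-1$. For a $1$-strongly convex function $F$, let $\operatorname{prox}_F(x)$ be the minimizer of $F+\frac\mu2\|\cdot-x\|^2$. The minimum value, as a function of $x$, is the Moreau envelope of $F$. The envelope has gradient $\mu(x-\operatorname{prox}_F(x))$ and the same minimizer as $F$. It is $\mu$-smooth and $\mu/\kappa$-strongly convex. Multiplying it by $l/\mu$ gives a member of $\mathcal F$, and we suppress this factor.

The oracle maintains one convex body $\mathcal K$, initially $\mathcal K_0$. It also keeps a separate record for each index $s$:

- a function $F$, the maximum of the *pieces* added so far, initially $-\infty$;
- a division of the answered queries into consecutive *phases*, each with a center and a radius, of which only the last may be open;
- for each answered query $j$, a point $p_j$ and the center $c_j$ and radius $r_j$ of its phase.

Define
$$q_{c,r,i}(y)=\tfrac12\|y-c\|^2+r\|y-c\|+(2-i/d)r^2 .$$
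A query $(s,x)$ is processed as follows, using the record of $s$.

**Step 1.** Let $X$ be uniform on $M_s\mathcal K$, with mean $\bar y$ and covariance $\Sigma$. If a phase is open, let $c$ and $r$ be its center and radius, and let $i\ge1$ be its number of queries. Otherwise put $c=\bar y$, $r=16\sqrt{\operatorname{tr}\Sigma}$ and $i=0$.

If $i=d$, put $E=\mathbb R^d$. Otherwise let $E$ be spanned by $\bar y-c$ and the vectors $p_j-c$ of the open phase. In all cases, $\dim E\le2i$. For each $j$ in a closed phase, choose a unit vector $v_j$ with $p_j-c=\|p_j-c\|v_j$.

**Step 2.** If (B.1) has no solution, shrink $\mathcal K$ by intersecting $M_s\mathcal K$ with the ball of Lemma 10(i). Close the open phase, if there is one, and return to Step 1.

**Step 3.** If (B.1) has a solution, put $q=q_{c,r,i}$ and $\tilde p=\operatorname{prox}_{\max\{F,q\}}(x)$. Since (B.1) is symmetric, we can choose a solution $a$ with $\langle a,\tilde p-c\rangle\ge0$. Add the piece
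$$\psi=q+\langle a,\cdot-\tilde p\rangle\le q+\langle a,\cdot-c\rangle.\tag{B.3}$$
With the updated $F$, record $p=\operatorname{prox}_F(x)$. Answer with the value and gradient at $x$ of the envelope of $F$. Keep only those $\vartheta\in\mathcal K$ for which $y=M_s\vartheta$ satisfies
$$\|y-c\|\le r/4,\qquad\langle a,y-c\rangle\le-3r^2.\tag{B.4}$$
The phase with center $c$ and radius $r$ is now open and has $i+1$ queries.

By (B.4) and the choice of $r$, the hypothesis $\operatorname{tr}\Sigma\le r^2$ of Lemma 10 always holds. For a given $s$, the radius changes only after Step 2, and then it falls from $r$ to at most $16\cdot r/64=r/4$. Each new center lies in the current set $M_s\mathcal K$. Hence, for every $j$ in a closed phase,
$$r\le r_j/4,\qquad\|c-c_j\|\le r_j/4.\tag{B.5}$$

### B.2 Volume

In Step 3, the variable $\langle a,X-c\rangle$ is log-concave. It has mean zero because $a\perp\bar y-c$, and its standard deviation is at least $30r^2$. So the second condition in (B.4) has probability at least $1/e-1/10$.

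The first condition is automatic if $i\ge1$. If $i=0$, it fails with probability at most $1/16$. Step 3 therefore keeps at least one fifth of the volume.

For Step 2, let $\bar\chi=\sum_jr/r_j$, where the sum runs over all answered queries with index $s$. Then $\chi\le2\bar\chi$. If a phase is open, $\bar\chi\ge1$. If not, Lemma 10(ii) gives $\bar\chi=\chi\ge1/C_1$. Thus $\bar\chi\ge1/C_1$ in both cases, and Step 2 lowers $\log\operatorname{vol}\mathcal K$ by at most
$$C_1(1+2\bar\chi)\le C_1(C_1+2)\bar\chi .$$

An answered query contributes at most $1,\frac14,\frac1{16},\dots$ to $\bar\chi$ in the successive later executions of Step 2 for its index. The sum of $\bar\chi$ over all executions and all indices is therefore at most $4Q/3$. In particular, every loop terminates. The total loss of logarithmic volume is at most
$$\big(\log5+\tfrac43C_1(C_1+2)\big)Q .$$

### B.3 Consistency

Fix $s$, and let $F_j$ denote $F$ just after query $j$. We first show that, with $c,r,i$ as in Step 3 for that query,
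$$F_j(p_j)\ge q_{c,r,i+1}(p_j).\tag{B.6}$$
Let $\Psi$ and $\Psi'$ be the objectives minimized by $\tilde p$ and $p_j$. Both are $\mu$-strongly convex, and $|\Psi-\Psi'|\le\|a\|\|\cdot-\tilde p\|$. Hence
$$\mu\|p_j-\tilde p\|^2\le\big[\Psi(p_j)-\Psi(\tilde p)\big]+\big[\Psi'(\tilde p)-\Psi'(p_j)\big]\le\|a\|\|p_j-\tilde p\| .$$
Since $\mu\ge\Gamma d^2$, it follows that
$$\psi(p_j)\ge q(p_j)-\|a\|^2/\mu\ge q(p_j)-r^2/d .$$
This proves (B.6).

Step 3 occurs only when $i<d$. Combining (B.6) with the triangle inequality gives, for every $c'$ with $\|c'-c_j\|\le r_j/4$,
$$F_j(p_j)\ge q_{c_j,r_j,d}(p_j)\ge\tfrac12\|p_j-c'\|^2+\tfrac34r_j\|p_j-c'\|+\tfrac34r_j^2.\tag{B.7}$$

Every later piece $\psi$ satisfies $\psi(p_j)\le F_j(p_j)$. If $\psi$ belongs to the same phase as $j$, then its vector $a$ is orthogonal to $p_j-c$ and its counter is larger, so (B.3) and (B.6) give the claim. If it belongs to a later phase with center $c$, then (B.1), (B.3) and (B.5) give
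$$\psi(p_j)\le\tfrac12\|p_j-c\|^2+\big(\tfrac14+\tfrac12\big)r_j\|p_j-c\|+\tfrac18r_j^2 ,$$
and (B.7) with $c'=c$ gives the claim.

Now let $\vartheta$ lie in the final $\mathcal K$. Put $y=M_s\vartheta$ and
$$F_\vartheta=\max\{F,\tfrac12\|\cdot-y\|^2\}.$$
This function is $1$-strongly convex and nonnegative. By (B.3) and (B.4), each piece is at most $(\frac1{32}+\frac14+2-3)r^2<0$ at $y$. So $F_\vartheta(y)=0$, and $y$ is the minimizer.

By the previous paragraph and (B.7) with $c'=y$, we have $F_\vartheta\ge F_j$, with equality at $p_j$. Thus $p_j$ is still the proximal point of query $j$, and the envelope's value and gradient at that query are unchanged. The envelope of $F_\vartheta$ is the required $f_s$.

### B.4 The case $d=1$

Put $\bar l=(l+\alpha)/2$. Fix a smooth function $\varphi$ with $\varphi(y)=y$ for $|y|\le\frac12$ and $\varphi(y)=0$ for $|y|\ge1$. Let
$$C_\varphi=\max\{4,\|\varphi''\|_\infty\},\qquad\epsilon=\frac{\kappa-1}{C_\varphi(\kappa+1)} .$$
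For each $s$, we maintain a smooth $f_s\in\mathcal F$ that agrees with the answers, and an interval $I=(c-r,c+r)$ such that:

- $I$ contains no earlier query to $f_s$;
- $f_s(x)-\frac{\bar l}2(x-c)^2$ is constant on $I$;
- $M_s\mathcal K\subset[c-\epsilon r,c+\epsilon r]$.

Initially, $f_s=\bar lx^2/2$, $c=0$, and $r$ is large. For $c'\in M_s\mathcal K$, define
$$f_s^{c'}(x)=f_s(x)-\bar l(c'-c)\,r\,\varphi\big((x-c)/r\big).$$
This changes nothing outside $I$, and it changes the second derivative on $I$ by at most $(l-\alpha)/2$. For $|x-c|\le r/2$, the function $f_s^{c'}$ equals $\frac{\bar l}2(x-c')^2$ plus a constant. Hence it belongs to $\mathcal F$, agrees with the answers, and has minimizer $c'$. Every point of $\mathcal K$ is thus consistent with the answers.

On a query $(s,x)$, let $2r'$ be the length of $M_s\mathcal K$, and let $c'$ be an endpoint of $M_s\mathcal K$ farthest from $x$. Replace $(f_s,c,r)$ by $(f_s^{c'},c',r')$ and answer with the new $f_s$. Then contract $\mathcal K$ towards $M_s^{-1}c'$ by the factor $\epsilon/2$. The three properties persist, because $|x-c'|\ge r'$ and $|c'-c|+r'\le2\epsilon r\le r/2$.

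Finally, $1/\nu=\log\frac{\kappa+\sqrt\kappa}{\kappa-1}$. The loss per query is therefore $\log(2/\epsilon)\le\log(2C_\varphi)+1/\nu$. ∎

## Appendix C. Proofs of Theorem 4(ii) and Corollary 8

*Proof of Theorem 4(ii).* Put
$$\tau=C_*+1/\nu,\qquad d_0=\max\big\{1,\lfloor\sqrt{(\kappa-1)/\Gamma}\rfloor\big\},\qquad\underline c=\frac1{3\sqrt\Gamma(C_*+1)} .$$
Then $d_0\ge\nu/(3\sqrt\Gamma)$. If $\nu\ge1$, concavity and monotonicity give $\omega_{d_0}\ge\omega_\nu/(3\sqrt\Gamma)$, and $\tau\le C_*+1$. If $\nu<1$, then $\omega_{d_0}\ge\omega_\nu/\nu$ and $\tau\le(C_*+1)/\nu$. In both cases,
$$\omega_{d_0}(M)\ge\underline c\,\tau\,\omega_\nu(M)\quad\text{for all }M.\tag{C.1}$$

Let $T$ be large. By (3), there is $\bar z\in\mathcal Z$ with $\omega_\nu(D\Phi^T(\bar z))\ge Th_\nu-1>0$. In case (a), every $\bar z$ qualifies. Put
$$z_0=\bar z,\qquad\bar z_s=\Phi^s(\bar z),\qquad M_s=D\Phi^s(\bar z).$$
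Let $d\ge1$ be the smaller of $d_0$ and the number of singular values of $M_T$ that exceed one. Let $U$ be spanned by the first $d$ right singular vectors of $M_T$. Then $M_T$ multiplies volumes in $U$ by $e^{\omega_{d_0}(M_T)}$. By the chain rule, every $M_s$ with $s\le T$ is injective on $U$.

Identify $U$ and each $M_sU$ isometrically with $\mathbb R^d$. Put $D_0=\sup_{\mathcal Z}\|D\Phi\|$, and let $\mathcal K_0$ be the centered ball of radius $\delta/(2D_0)$ in $U$. With $P_s$ the orthogonal projection onto $M_sU$, consider the costs
$$L_s(z)=f_s\big(P_s(z-\bar z_s)\big)+\tfrac\alpha2\|(I-P_s)(z-\bar z_s)\|^2 .$$
A query to $L_s$ requires one query to $f_s$, which we answer by Theorem 5. Every $\vartheta\in\mathcal K$ then gives costs in $\mathcal F$ with minimizers $\zeta_s=\bar z_s+M_s\vartheta$. The algorithm is deterministic, so it produces the same $z_T$ for all of them.

We have $\|w_1\|=\|M_1\vartheta\|\le\delta/2$. For $2\le s\le T$, $w_s$ is a Taylor remainder. It vanishes in case (a), and it is $o(\delta)$ uniformly in $\vartheta$ in case (b). Since $\mathcal Z$ is open, there is $\delta_0>0$ such that $\delta<\delta_0$ implies $\zeta_s\in\mathcal Z$ for all $s\le T$, and $V_T\le\delta^2$. In case (a), $\delta_0=\infty$.

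Theorem 5 and (C.1) give
$$\operatorname{vol}(M_T\mathcal K)\ge\exp\big(\tau[(\underline c\,h_\nu-R)T-2]\big)\operatorname{vol}\mathcal K_0 .$$
Comparing with the volume of a $d$-dimensional ball, and using $d\le\bar n$, we find $\vartheta\in\mathcal K$ with
$$\|z_T-\zeta_T\|\ge\frac\delta{2D_0}\exp\Big(\frac\tau{\bar n}\big[(\underline c\,h_\nu-R)T-2\big]\Big)\ge e^{\gamma T}\delta.\tag{C.2}$$
Here $\gamma=\tau(\underline c\,h_\nu-R)/(2\bar n)$ and $T$ is large. By (5),
$$\mathcal R_T\ge\big(\tfrac\alpha2e^{2\gamma T}-C\big)\delta^2\ge e^{\gamma T}\delta^2$$
for large $T$. ∎

*Proof of Corollary 8.* For all $t$ and $T$, subadditivity gives
$$Th_\nu\le\max\{\omega_\nu(D\Phi^T(z)):z\in\Phi^t(\overline{\mathcal Z})\}.$$
These compact sets decrease to $\mathcal A$. The point $\bar z$ in the preceding proof can therefore be chosen in $\mathcal A$. Fix a large $T$ and some $\delta<\delta_0$.

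From any point of $\mathcal Z$, the minimizer can be led to $\bar z$ with two deviations of size at most $\delta$. It follows $\Phi$ until it is close to $\mathcal A$, and then jumps onto the dense orbit. It follows that orbit until it is close to $\bar z$, and then jumps onto $\bar z$. Along the way, use the costs $\frac\alpha2\|z-\zeta_t\|^2$.

Next, run the preceding construction for $T$ steps. The algorithm makes at most $RT+1$ queries during these steps. Queries to earlier costs are answered truthfully, since those costs are already fixed. The proof of (C.2) does not use the initial state of the system, so we can fix $\vartheta$ as in (C.2) at the end of the $T$ steps.

Each such round adds at most $3\delta^2$ to the deviation $V$ and at least $e^{2\gamma T}\delta^2$ to the tracking error $\mathcal E$. Choose $T$ so that $\frac\alpha2e^{2\gamma T}>3(C+\Lambda)$, with $C$ from (5), and repeat the round indefinitely. Then (5) gives the claim. ∎
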